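# A hybrid algorithm for pseudomonotone variational inequalities and fixed points without compact or convex values in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies variational inequalities on a bounded, closed, convex subset of a Hilbert space, for multivalued operators whose values are only closed and bounded. We assume that the operator is pseudomonotone and has modulus of continuity $\omega$ along the same selections. If $\liminf_{t\downarrow0}\omega(t)/\sqrt t=0$, a hybrid algorithm converges strongly to a point at which the gap has infimum zero. This point is an exact solution when the values are weakly closed or the constraint set is a ball. The condition on $\omega$ is necessary, already in the plane. As a consequence, every nonexpansive multivalued self-mapping of such a set with closed values has a fixed point. For $1<r<\infty$ and a nonzero Banach space $E$, we show that this fixed-point theorem holds in $\ell_r(E)$ if and only if $r=2$ and $E$ is a Hilbert space.

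**Mathematics Subject Classification:** 47H04; 47H09; 47H10; 47J20; 47J25; 46C15

**Keywords:** Hybrid algorithm; Pseudomonotone variational inequality; Multivalued nonexpansive mapping; Fixed-point problem; Strong convergence

## 1 Introduction

Hybrid projection methods [6, 15] are a standard way to obtain strong convergence for variational inequalities and fixed-point problems. Arfat et al. [1] applied them to pseudomonotone equilibrium problems combined with multivalued mappings having closed, bounded values. Their analysis assumes that a solution exists, and it relies on weak continuity, demiclosedness and the endpoint condition. The last two can fail even for a constant multivalued mapping. In this paper, we ask what remains true for a single variational inequality or fixed-point problem when all these hypotheses are removed.

In 1969, Nadler [12] proved that a multivalued contraction of a complete metric space with closed, bounded values has a fixed point. For nonexpansive mappings, Markin [11] treated Hilbert spaces, Lami Dozo [8] treated spaces with Opial's property, and Lim [9] treated uniformly convex spaces. These three theorems require compact values; see the survey [16]. To our knowledge, it has remained open whether closed values suffice, even in Hilbert space. By contrast, the single-valued theorem has recently been announced for all reflexive spaces [13].

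The existence theory for pseudomonotone operators goes back to Karamardian [7]. Its multivalued form [17] imposes pseudomonotonicity on *all* pairs of values, which does not cover $\mathrm{Id}-\mathcal T$ for a general nonexpansive $\mathcal T$. Conditions asking only for *some* matching value appear in the theory of one-sided Lipschitz inclusions [4]. Rieger and Weth [14] proved solvability theorems of that type in Hilbert spaces, for convex values and under strong monotonicity.

We use a matching condition (Assumption 2.1) that covers both Lipschitz pseudomonotone operators and $\mathrm{Id}-\mathcal T$. On bounded, closed, convex sets we prove the following.

1. If the modulus of continuity satisfies $\liminf_{t\downarrow0}\omega(t)/\sqrt t=0$, then the variational inequality is solvable in the sense of (2.1), and a hybrid algorithm converges strongly to a solution (Theorem 3.1). For every other modulus there is a planar counterexample (Example 4.1).
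2. In a Hilbert space, every nonexpansive self-mapping with closed values has a fixed point. So does every weakly inward nonexpansive mapping with closed, bounded values (Corollary 3.5 and Theorem 3.6).
3. Among the spaces $\ell_r(E)$, $1<r<\infty$, only Hilbert spaces have this fixed-point property (Theorem 4.2). In particular, compactness of the values cannot be dropped from the theorems of Lami Dozo and Lim.

The usual hybrid method intersects half-spaces that contain every solution. Here two such half-spaces may be disjoint, so we instead push a single half-space as far from the anchor as we can. We then move the anchor backwards along a ray, as in Edelstein's argument for farthest points [5], and organize the restarts as in a finite-injury priority argument. The counterexample in $\ell_r(E)$ combines Besicovitch's strategy in the lion and man game [10] with the fact that, in non-Hilbert spaces, minimal points of a set can lie outside its convex hull [2].

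Section 2 collects the definitions and auxiliary results. Section 3 contains the algorithm, its convergence and the existence theorems. Section 4 shows that the hypotheses on the modulus and on the space cannot be dropped.

## 2 Preliminaries

All spaces are real. Throughout Sects. 2 and 3, $\mathcal K$ is a bounded, closed, convex subset of a Hilbert space $\mathcal H$, with diameter $\Delta>0$. We write $\mathcal P_C$ for the metric projection onto a nonempty, closed, convex set $C$. The nonempty, closed, bounded subsets of a set $Y$ form the family $\mathcal{CB}(Y)$, equipped with the Hausdorff metric $\mathcal D$.

A multivalued mapping $\mathcal T$ is *nonexpansive* if $\mathcal D(\mathcal Tx,\mathcal Tx')\le\|x-x'\|$ for all $x,x'$. We put $\mathrm{Fix}(\mathcal T)=\{p:p\in\mathcal Tp\}$. The *endpoint condition* says that $\mathcal Tp=\{p\}$ for every fixed point $p$. A mapping $\mathcal T:\mathcal K\to\mathcal{CB}(\mathcal H)$ is *weakly inward* if, for each $x\in\mathcal K$, the set $\mathcal Tx$ lies in the closure of $\{x+s(z-x):s\ge0,\ z\in\mathcal K\}$.

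**Assumption 2.1** Let $\mathcal A:\mathcal K\to\mathcal{CB}(\mathcal H)$, and let $\omega:[0,\infty)\to[0,\infty)$ be nondecreasing. For all $x,x'\in\mathcal K$, $a\in\mathcal Ax$ and $\eta>0$, there is $a'\in\mathcal Ax'$ satisfying both of the following:

(A1): $\langle a,x'-x\rangle\ge0\ \Rightarrow\ \langle a',x'-x\rangle\ge-\eta$ (pseudomonotonicity);

(A2): $\|a'-a\|\le\omega(\|x'-x\|)+\eta$ (continuity).

By (A2) and the boundedness of one value, there is $M\ge1$ with $\|a\|\le M$ for all $a\in\mathcal Ax$ and $x\in\mathcal K$.

A *state* is a pair $\pi=(x,a)$ with $x\in\mathcal K$ and $a\in\mathcal Ax$. Its *gap* is
$$\gamma(\pi)=\max_{z\in\mathcal K}\langle a,x-z\rangle\ge0 .$$
Thus $\gamma(x,a)=0$ means that $\langle a,z-x\rangle\ge0$ for all $z\in\mathcal K$. Our problem is to find
$$p\in\Gamma:=\Big\{x\in\mathcal K:\inf_{a\in\mathcal Ax}\gamma(x,a)=0\Big\}.\tag{2.1}$$

**Lemma 2.2** *Let Assumption 2.1 hold with $\omega(t)\to0$ as $t\downarrow0$.*

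(I) *If $(x_k,a_k)$ are states with $x_k\to p$ and $\gamma(x_k,a_k)\to0$, then $p\in\Gamma$.*

(II) *Let $p\in\Gamma$. If $\mathcal Ap$ is weakly closed, or if $\mathcal K$ is a ball, then $\gamma(p,a)=0$ for some $a\in\mathcal Ap$.*

(III) *If $\mathcal A=\mathrm{Id}-\mathcal T$ with $\mathcal T:\mathcal K\to\mathcal{CB}(\mathcal K)$, then $\Gamma=\mathrm{Fix}(\mathcal T)$.*

*Proof* (I) By (A2), there are $b_k\in\mathcal Ap$ with $\|b_k-a_k\|\to0$. Then
$$\gamma(p,b_k)\le\gamma(x_k,a_k)+\Delta\|b_k-a_k\|+M\|x_k-p\|\to0 .$$

(II) In the first case, $\mathcal Ap$ is weakly compact and $\gamma(p,\cdot)$ is weakly lower semicontinuous. In the second, we may assume that $\mathcal K$ has center $0$ and radius $R$, so that $\gamma(p,a)=\langle a,p\rangle+R\|a\|$. Take $a_k\in\mathcal Ap$ with $\gamma(p,a_k)\to0$ and $\|a_k\|$ convergent. If $\|p\|<R$, then $a_k\to0$. If $\|p\|=R$, then
$$\big\|a_k+\|a_k\|p/R\big\|^2=2\|a_k\|\gamma(p,a_k)/R\to0 .$$
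In either case $(a_k)$ converges strongly, and its limit lies in $\mathcal Ap$ and has gap zero.

(III) For $y\in\mathcal Tp\subset\mathcal K$, we have $\|p-y\|^2\le\gamma(p,p-y)\le\Delta\|p-y\|$, and $\mathcal Tp$ is closed. $\square$

For a state $\pi=(x,a)$ and an *anchor* $c\in\mathcal H$, define the *cut*, its projection and its value by
$$\mathcal C(\pi)=\{z\in\mathcal K:\langle a,z-x\rangle\le0\},\qquad q_c(\pi)=\mathcal P_{\mathcal C(\pi)}c,\qquad f_c(\pi)=\tfrac12\|c-q_c(\pi)\|^2 .$$
Since $x\in\mathcal C(\pi)$, we have
$$f_c(\pi)\le\tfrac12\|x-c\|^2.\tag{2.2}$$

**Lemma 2.3** *Let $q=q_c(\pi)$. For $\theta\ge0$ and $c'\in\mathcal H$,*

(I) $f_{c+\theta(c-q)}(\pi)=(1+\theta)^2f_c(\pi)$;

(II) $\|q-c'\|^2\le2f_{c'}(\pi)+\|c-c'\|^2$.

*Proof* The point $q\in\mathcal C(\pi)$ is characterized by $\langle c-q,z-q\rangle\le0$ for all $z\in\mathcal C(\pi)$. Hence $q$ is also the projection of $c+\theta(c-q)$, which gives (I). For $z\in\mathcal C(\pi)$, the same inequality yields
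$$\|z-c'\|^2\ge\|q-c'\|^2+2\langle z-q,c-c'\rangle+\|z-q\|^2\ge\|q-c'\|^2-\|c-c'\|^2 ,$$
which gives (II). $\square$

**Lemma 2.4** ([3]) *Let $g:\mathcal K\times\mathcal K\to\mathbb R$ satisfy, for all $x,z,w\in\mathcal K$,*
$$g(x,x)=0,\qquad g(x,z)+g(z,x)\le0,\qquad \limsup_{t\downarrow0}g(x+t(w-x),z)\le g(x,z),$$
*and let each $g(x,\cdot)$ be convex and lower semicontinuous. For each $y\in\mathcal H$ there is a unique $\mathcal Ry\in\mathcal K$ such that*
$$g(\mathcal Ry,z)+\langle\mathcal Ry-y,z-\mathcal Ry\rangle\ge0\quad\text{for all }z\in\mathcal K,$$
*and the mapping $\mathcal R$ is nonexpansive.*

## 3 Algorithm and convergence analysis

The main result concerns Algorithm 1, which is stated after it.

**Theorem 3.1** *Let Assumption 2.1 hold, together with the condition*

(C1) $\displaystyle\liminf_{t\downarrow0}\omega(t)/\sqrt t=0$.

*Then $\Gamma\ne\emptyset$. Whatever admissible selections are made, Algorithm 1 behaves in one of three ways:*

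(i) *it halts at a point $p\in\Gamma$;*

(ii) *one call of Procedure 1 runs forever, and the points of that call converge strongly to some $p\in\Gamma$;*

(iii) *it records an infinite sequence $(v_k)$, which converges strongly to some $p\in\Gamma$.*

*In each case,*
$$\|p-c_1\|^2\ge d\big(c_1,\mathcal C(\pi_0)\big)^2-(2+4B^2)\theta_1.\tag{3.1}$$

Using (C1), fix a decreasing sequence $t_j\to0$ in $(0,\min\{1,\Delta\}]$ with $\omega(t_j)^2/t_j\to0$. Put $\omega_j=\omega(t_j)+t_j^3$, so that
$$\omega_j^2/t_j\to0.\tag{3.2}$$
Given a state $(x,a)$ and a point $x'\in\mathcal K$ with $\|x'-x\|\le t_j$, a *$j$-move to $x'$* selects any $a'\in\mathcal Ax'$ satisfying (A1) and (A2) with $\eta=t_j^3$. It produces the state $\pi'=(x',a')$, with $\|a'-a\|\le\omega_j$.

---

**Algorithm 1** Hybrid Algorithm with Receding Anchors

**Initialization:** Choose a state $\pi_0$, an anchor $c_1\in\mathcal H$ and $\theta_1\in(0,\frac14]$. Put $\theta_{n+1}=\theta_n^2$ for $n\ge1$, and $B=2\sup_{z\in\mathcal K}\|z-c_1\|$. Set $\pi=\pi_0$, $k=1$ and the *level* $n=1$.

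**Step 1.** Call Procedure 1 with input $(c_n,\pi,\theta_{n+1})$. Replace $\pi$ by the returned state $(x,a)$. Store $\pi_n=\pi$ and $q_n=q_{c_n}(\pi)$, overwriting any earlier values. Record $v_k=x$.

**Step 2.** If some $m$ with $1\le m<n$ satisfies
$$f_{c_m}(\pi)\ge f_{c_m}(\pi_m)+2\theta_{m+1},\tag{3.3}$$
replace $n$ by the least such $m$. Otherwise, put $c_{n+1}=c_n+\theta_n(c_n-q_n)$ and replace $n$ by $n+1$.

Increase $k$ by one and return to Step 1.

---

**Procedure 1** Input: an anchor $c$, a state $\pi$ and a tolerance $\varepsilon\in(0,1)$.

Let $i$ be the first index for which $h=t_i$ satisfies $h\le\varepsilon$ and
$$h\omega_i+Mh^2+(B^2/\varepsilon+1)\omega_i^2\le\beta:=\frac{\varepsilon h}{2\Delta}.\tag{3.4}$$
Such an index exists by (3.2). Put $\mu=\beta^2/(4M^2)$ and $\delta=\mu h^2/(2B^2)$.

For the current state $\pi=(x,a)$, write $q=q_c(\pi)$ and $s=\|q-x\|$. Repeatedly apply the first applicable rule below.

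(a) If $\gamma(\pi)=0$, halt the whole algorithm at $x$.

(b) *Slide.* If $s>h^2$, try the indices $j$ with $t_j\le h^2$ in increasing order, each time making a $j$-move from $\pi$ to $x'=x+t_j(q-x)/s$. Replace $\pi$ by the first resulting state $\pi'$ with $f_c(\pi')\ge f_c(\pi)-\delta t_j$.

(c) *Push.* If $\gamma(\pi)>\varepsilon$, take $z\in\mathcal K$ minimizing $\langle a,\cdot\rangle$. Replace $\pi$ by the result of an $i$-move to $x'=x+(h/\Delta)(z-x)$.

(d) Return $\pi$.

---

The analysis rests on two lemmas. In both, Assumption 2.1 and (C1) are in force, and the anchor $c$ satisfies $\|z-c\|\le B$ for all $z\in\mathcal K$.

**Lemma 3.2** *Let $\pi=(x,a)$ be a state with $\gamma(\pi)>0$, and let $q=q_c(\pi)$. There is $\lambda\in[0,B^2/\gamma(\pi)]$ with $\lambda\langle a,q-x\rangle=0$ such that, for every state $\pi'=(x',a')$ and every $\lambda'\ge0$,*
$$f_c(\pi')\ge f_c(\pi)+\lambda'\langle a',q-x'\rangle-\tfrac12\|\lambda'a'-\lambda a\|^2.\tag{3.5}$$

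*Proof* The point $z_\lambda=\mathcal P_{\mathcal K}(c-\lambda a)$ minimizes $\frac12\|z-c\|^2+\lambda\langle a,z-x\rangle$ over $\mathcal K$. Comparing it with a point that attains the gap, we obtain
$$\lambda\langle a,z_\lambda-x\rangle\le B^2/2-\lambda\gamma(\pi).$$
The right-hand side is negative at $\lambda=B^2/\gamma(\pi)$. By continuity, some $\lambda$ in the stated interval satisfies $\langle a,z_\lambda-x\rangle\le0$ and $\lambda\langle a,z_\lambda-x\rangle=0$.

The projection inequality for $z_\lambda$ reads
$$\langle z_\lambda-c,z-z_\lambda\rangle\ge-\lambda\langle a,z-z_\lambda\rangle\qquad(z\in\mathcal K).$$
Its right-hand side is nonnegative on $\mathcal C(\pi)$, so $z_\lambda=q$. For $z\in\mathcal C(\pi')$ it follows that
$$\begin{aligned}\tfrac12\|z-c\|^2&\ge f_c(\pi)-\lambda\langle a,z-q\rangle+\tfrac12\|z-q\|^2+\lambda'\langle a',z-x'\rangle\\&=f_c(\pi)+\lambda'\langle a',q-x'\rangle+\langle\lambda'a'-\lambda a,z-q\rangle+\tfrac12\|z-q\|^2.\end{aligned}$$
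Completing the square gives (3.5). $\square$

**Lemma 3.3** *In Procedure 1 with input $(c,\pi_{\rm in},\varepsilon)$, every search in (b) terminates, and every current state satisfies*
$$f_c(\pi)\ge f_c(\pi_{\rm in})-\varepsilon.\tag{3.6}$$
*A returned state $\pi=(x,a)$ satisfies $\gamma(\pi)\le\varepsilon$ and $\|q_c(\pi)-x\|\le\varepsilon$. If the procedure runs forever, its points converge strongly to an element of $\Gamma$.*

*Proof* *Slides.* Consider a trial with index $j$, and apply (3.5) with $\lambda'=\lambda$. If $\lambda>0$, then $\langle a,x'-x\rangle=0$, so (A1) gives
$$\langle a',q-x'\rangle=\frac{s-t_j}{t_j}\langle a',x'-x\rangle\ge-\Delta t_j^2 .$$
Whether or not $\lambda$ vanishes, we obtain
$$f_c(\pi')\ge f_c(\pi)-\lambda\Delta t_j^2-\tfrac12\lambda^2\omega_j^2 .$$
By (3.2), the loss is $o(t_j)$, uniformly for bounded $\lambda$. Hence the search terminates. Moreover, the accepted step lengths are bounded away from zero on any set of states whose gaps are bounded away from zero.

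Since $x\in\mathcal C(\pi)$, we have $\langle x-c,q-x\rangle\le-s^2$. A slide of length $t\le h^2<s$ therefore satisfies
$$\|x'-c\|^2\le\|x-c\|^2-2ts+t^2\le\|x-c\|^2-th^2 .$$
Thus a run of consecutive slides has total length at most $B^2/h^2$, and it lowers $f_c$ by at most $\delta B^2/h^2=\mu/2$.

*Pushes.* Here $s\le h^2$, $\gamma(\pi)>\varepsilon$ and $\lambda\le B^2/\varepsilon$. Hence
$$\langle a',q-x'\rangle=\langle a,x-x'\rangle+\langle a'-a,x-x'\rangle+\langle a',q-x\rangle\ge2\beta-h\omega_i-Mh^2 .$$
Put $\sigma=\beta/(2M^2)\le1$ and $\lambda'=\lambda+\sigma$. Then
$$\tfrac12\|\lambda'a'-\lambda a\|^2=\tfrac12\|\lambda'(a'-a)+\sigma a\|^2\le\lambda'^2\omega_i^2+\sigma^2M^2 .$$
Now (3.5) and (3.4) give
$$f_c(\pi')-f_c(\pi)\ge\lambda'\big(2\beta-h\omega_i-Mh^2-\lambda'\omega_i^2\big)-\sigma^2M^2\ge\sigma\beta-\sigma^2M^2=\mu .$$

*Conclusion.* A push together with the slides following it raises $f_c$ by at least $\mu/2$. Since $0\le f_c\le B^2/2$, there are finitely many pushes. Also, $f_c$ never falls more than $\mu/2\le\varepsilon$ below its initial value, which proves (3.6). The properties of a returned state follow from rules (b) and (c).

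If the procedure runs forever, it ends with an infinite run of slides. Their lengths are summable, so the points converge strongly. Since the lengths tend to zero, so do the gaps. By Lemma 2.2(I), the limit belongs to $\Gamma$. $\square$

*Proof of Theorem 3.1* **Step 1.** Algorithm 1 is well defined.

Put $\rho(c)=\sup_{z\in\mathcal K}\|z-c\|$. Since $q_n\in\mathcal K$, we have $\rho(c_{n+1})\le(1+\theta_n)\rho(c_n)$. Also, $\sum_{j\ge m}\theta_j\le2\theta_m$, so $\prod_n(1+\theta_n)\le e^{1/2}<2$. Therefore, at level $n$, the stored anchors satisfy
$$\rho(c_m)\le B,\qquad\|c_n-c_m\|\le2B\theta_m\qquad(1\le m\le n).\tag{3.7}$$
Hence Lemma 3.3 applies to every call.

**Step 2.** Every current state $\pi$ in a call at level $n$ satisfies
$$f_{c_n}(\pi)\ge f_{c_{m+1}}(\pi_m)-\theta_{m+1}\qquad(0\le m<n).\tag{3.8}$$

We first show that the input of the call has $f_{c_n}$-value at least $f_{c_n}(\pi_{n-1})$. For the first call at level $n$ after $\pi_{n-1}$ was stored, the input is $\pi_{n-1}$ itself. Any later call at level $n$ with the same stored $\pi_{n-1}$ is triggered by (3.3). Its input gains at least $2\theta_{n+1}$ over the previous output at that level, while the previous call lost at most $\theta_{n+1}$. The assertion follows by induction.

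By (3.6), we obtain $f_{c_n}(\pi)\ge f_{c_n}(\pi_{n-1})-\theta_{n+1}$. The same estimate at each level $j<n$, together with Lemma 2.3(I), gives
$$f_{c_{j+1}}(\pi_j)\ge f_{c_j}(\pi_j)\ge f_{c_j}(\pi_{j-1})-\theta_{j+1}.$$
Combining these inequalities and using $\sum_{j\ge m+2}\theta_j\le\theta_{m+1}$, we obtain (3.8).

Taking $m=0$ and using (2.2) and (3.7), we see that every current point $x$ satisfies
$$\|x-c_1\|^2\ge\|x-c_n\|^2-4B^2\theta_1\ge2f_{c_1}(\pi_0)-(2+4B^2)\theta_1 .$$
Thus (3.1) holds for every such point and for every limit of such points. With Lemma 3.3, this settles cases (i) and (ii). From now on, we assume that every call returns.

**Step 3.** Each level is called only finitely often.

Suppose this is known for the levels below $m$. After the last call at any of those levels, the anchor $c_m$ is fixed. Each subsequent call at level $m$, except the first, is triggered by (3.3). It therefore raises the stored value $f_{c_m}(\pi_m)$ by at least $\theta_{m+1}$. This value is at most $B^2/2$, so the claim follows by induction on $m$. In particular, the level tends to infinity with $k$.

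**Step 4.** The sequence $(v_k)$ converges strongly to an element of $\Gamma$.

Fix $m\ge1$, and let $c_m,\pi_m,q_m$ have their final values. Write $\theta=\theta_m$ and $\varrho=\|c_m-q_m\|$, and recall that $\theta_{m+1}=\theta^2$. Consider any call made after all the calls at levels at most $m$. Let $n>m$ be its level, and let $\pi_n,q_n$ be its output.

The test (3.3) fails for $m$, since otherwise the next call would be at a level at most $m$. Lemma 2.3(II) and (3.7) give
$$\|q_n-c_m\|^2\le2f_{c_m}(\pi_n)+\|c_n-c_m\|^2\le\varrho^2+4(1+B^2)\theta^2.\tag{3.9}$$
On the other hand, (3.7), (3.8) and Lemma 2.3(I) give
$$\|q_n-c_{m+1}\|^2\ge\|q_n-c_n\|^2-4B^2\theta^2\ge(1+\theta)^2\varrho^2-(2+4B^2)\theta^2.\tag{3.10}$$
Since $c_{m+1}=c_m+\theta(c_m-q_m)$, we have the identity
$$\theta\|q_n-q_m\|^2=(1+\theta)\|q_n-c_m\|^2+\theta(1+\theta)\varrho^2-\|q_n-c_{m+1}\|^2 .$$
When (3.9) and (3.10) are inserted, the terms in $\varrho^2$ cancel. As $\theta\le\frac14$, we obtain
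$$\|q_n-q_m\|^2\le9(1+B^2)\theta_m .$$

The point $v_k$ recorded by this call lies within $\theta_{n+1}\le\theta_m$ of $q_n$. Hence all sufficiently late $v_k$ lie within $\theta_m+3\sqrt{(1+B^2)\theta_m}$ of $q_m$. Since $m$ is arbitrary, $(v_k)$ is a Cauchy sequence. The gap of a state returned at level $n$ is at most $\theta_{n+1}$, so these gaps tend to zero. By Lemma 2.2(I), the limit belongs to $\Gamma$. $\square$

A cut need not contain $\Gamma$, but it retains part of its closed convex hull.

**Corollary 3.4** *Under the hypotheses of Theorem 3.1, for every state $\pi$ and every $c\in\mathcal H$,*
$$d(c,\mathcal C(\pi))\le\sup_{p\in\Gamma}\|p-c\|.$$
*Moreover, $\mathcal C(\pi)$ meets the closed convex hull of $\Gamma$.*

*Proof* For the inequality, take $\pi_0=\pi$ and $c_1=c$, and let $\theta_1\to0$ in (3.1).

For the second assertion, let $\pi=(x,a)$. We may assume that $a\ne0$. Put $u=a/\|a\|$ and $c=x+su$ with $s>0$, so that $d(c,\mathcal C(\pi))=s$. Since
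$$\|p-c\|^2\le\Delta^2-2s\langle u,p-x\rangle+s^2\qquad(p\in\Gamma),$$
we obtain $\inf_{p\in\Gamma}\langle u,p-x\rangle\le\Delta^2/(2s)$. Now let $s\to\infty$ and use the weak compactness of the closed convex hull. $\square$

We next apply Theorem 3.1 to fixed-point problems.

**Corollary 3.5** *Every nonexpansive mapping $\mathcal T:\mathcal K\to\mathcal{CB}(\mathcal K)$ has a fixed point. Algorithm 1, applied to $\mathcal A=\mathrm{Id}-\mathcal T$, converges to one in the sense of Theorem 3.1.*

*The same conclusions hold for any $\mathcal T:\mathcal K\to\mathcal{CB}(\mathcal K)$ that is Lipschitz and pseudocontractive in the following sense. There is $L\ge0$ such that, for all $x,x'\in\mathcal K$, $y\in\mathcal Tx$ and $\eta>0$, some $y'\in\mathcal Tx'$ satisfies*
$$\|y'-y\|\le L\|x'-x\|+\eta,\qquad\langle y'-y,x'-x\rangle\le\|x'-x\|^2+\eta.\tag{3.11}$$

*Proof* If $\mathcal T$ is nonexpansive, choose $y'\in\mathcal Tx'$ with $\|y'-y\|\le\|x'-x\|+\eta/(1+\Delta)$. Then (3.11) holds with $L=1$.

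Under (3.11), the vectors $a=x-y$ and $a'=x'-y'$ satisfy
$$\langle a'-a,x'-x\rangle\ge-\eta,\qquad\|a'-a\|\le(1+L)\|x'-x\|+\eta .$$
Thus Assumption 2.1 and (C1) hold with $\omega(t)=(1+L)t$. The result follows from Theorem 3.1 and Lemma 2.2(III). $\square$

The next theorem treats equilibrium problems and nonself mappings.

**Theorem 3.6** *Let $\mathcal T:\mathcal K\to\mathcal{CB}(\mathcal H)$ be nonexpansive, and let $g$ be as in Lemma 2.4. Then there are $p\in\mathcal K$ and $y\in\mathcal Tp$ such that*
$$g(p,z)+\langle p-y,z-p\rangle\ge0\qquad\text{for all }z\in\mathcal K.\tag{3.12}$$
*If $\mathcal T$ is weakly inward, then $\mathrm{Fix}(\mathcal T)\ne\emptyset$.*

*Proof* The range of $\mathcal T$ is bounded, so it lies in a closed ball $\mathcal K'$. The mapping $\mathcal T\circ\mathcal R:\mathcal K'\to\mathcal{CB}(\mathcal K')$ is nonexpansive. By Corollary 3.5, there is $y\in\mathcal T(\mathcal Ry)$, and $p=\mathcal Ry$ satisfies (3.12).

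For $g=0$, inequality (3.12) extends to every $z$ in the closure of $\{p+s(w-p):s\ge0,\ w\in\mathcal K\}$. If $\mathcal T$ is weakly inward, we may take $z=y$, which gives $y=p$. $\square$

**Remark 3.7** Let $(e_n)$ be an orthonormal sequence, let $\mathcal K$ be the unit ball, and put $\mathcal Tx=\{\pm e_n:n\ge1\}$ for every $x$. The endpoint condition fails. Demiclosedness also fails, since the fixed points $e_n$ converge weakly to $0\notin\mathcal T0$. The cuts of the states $(e_1/2,-e_1/2)$ and $(-e_1/2,e_1/2)$ are disjoint. This is why Algorithm 1 never intersects two cuts and never passes to a weak limit.

## 4 Examples and results

This section shows that the exponent in (C1) and the Hilbert structure are both essential.

**Example 4.1** Let $\mathcal K$ be the closed disc of radius $2$ about the origin in $\mathbb R^2$, and define
$$\mathcal Ax=\{a\in\mathbb R^2:\|a\|=1,\ \langle a,x\rangle\ge-1\}.$$
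The values are nonempty, compact and connected. Every state has $\gamma(x,a)=\langle a,x\rangle+2\ge1$, so $\Gamma=\emptyset$. We verify Assumption 2.1 with $\omega(t)=\sqrt{2t}$, even for $\eta=0$.

Let $a\in\mathcal Ax$ and $t=\|x'-x\|$. If $\langle a,x'\rangle\ge-1$, take $a'=a$. Otherwise $\langle a,x'-x\rangle<0$, so (A1) imposes nothing. In this case, define $0\le\alpha<\beta<\pi/2$ by
$$\|x'\|\cos\alpha=-\langle a,x'\rangle\le1+t,\qquad\|x'\|\cos\beta=1 .$$
Since $\|x'\|>1$, we have $\cos\alpha-\cos\beta\le t$. Rotate $a$ away from $-x'$ through the angle $\beta-\alpha$. The resulting vector $a'$ belongs to $\mathcal Ax'$, and
$$\|a'-a\|^2=4\sin^2\frac{\beta-\alpha}2\le4\sin\frac{\beta-\alpha}2\sin\frac{\beta+\alpha}2=2(\cos\alpha-\cos\beta)\le2t .$$

If a nondecreasing function $\omega$ violates (C1), then $\omega(t)\ge\kappa\sqrt{2t}$ on $[0,4]$ for some $\kappa>0$. The operator $\kappa\mathcal A$ then satisfies Assumption 2.1 with this $\omega$ and has no solution. Consequently, *Assumption 2.1 with a given modulus $\omega$ guarantees $\Gamma\ne\emptyset$ if and only if (C1) holds.*

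For a Banach space $E$, let $\ell_r(E)$ denote the space of $r$-summable sequences in $E$.

**Theorem 4.2** *Let $E\ne\{0\}$ be a Banach space, and let $1<r<\infty$. The following are equivalent:*

(i) *for every nonempty, bounded, closed, convex $\mathcal K\subset\ell_r(E)$, every nonexpansive $\mathcal T:\mathcal K\to\mathcal{CB}(\mathcal K)$ has a fixed point;*

(ii) *$r=2$ and $E$ is a Hilbert space.*

*Proof* Corollary 3.5 shows that (ii) implies (i). Suppose that (ii) fails. It suffices to construct a counterexample in a closed subspace. We therefore replace $E$ by a line if $r\ne2$, and by a plane in which the parallelogram law fails if $r=2$.

In any Banach space, consider the nonempty sets of functionals
$$Jw=\{w^*:w^*(w)=\|w\|^r,\ \|w^*\|=\|w\|^{r-1}\}.$$
In an $\ell_r$-sum, a functional belongs to $Jw$ whenever each of its components belongs to $J$ of the corresponding component of $w$.

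**Step 1.** There are $w_i\in E$ and $w_i^*\in Jw_i$, $i\in\mathbb Z_3$, with $\sum_iw_i^*=0$ and $\sum_iw_i\ne0$.

Suppose not. As $E$ is finite-dimensional, every $\xi\in E^*$ lies in $Jw$ for some $w$. Triples of the form $(w,-w',0)$ show that this $w$ is unique; call it $G\xi$. The mapping $G$ is odd, and by our supposition it is additive. Since $G(t\xi)=t^{1/(r-1)}G\xi$ for $t>0$, it follows that $r=2$ and that $G$ is linear. Then $\|\xi\|^2=\xi(G\xi)$ is a quadratic form. Thus $E^*$, and hence $E$, is Euclidean, a contradiction.

After scaling, $\bar w=\frac13\sum_iw_i$ has norm one. Put $W=\max_i\|w_i\|\ge1$.

**Step 2.** Families of moves.

For each $n\ge1$, choose $m=m_n$ so large that, with $I_n=\mathbb Z_3^m$ and $\tau_n=3^{-m/r}W$,
$$\bigg(3^{-m}\sum_{\nu\in I_n}\Big\|\bar w-\frac1m\sum_{j=1}^mw_{\nu_j}\Big\|^r\bigg)^{1/r}\le2^{-n},\qquad3(m+1)\tau_n\le2^{-n-2}.\tag{4.1}$$
The first inequality is available by the law of large numbers. Identify $X=\ell_r(E)$ with the space of $r$-summable $E$-valued functions on the disjoint union of the *blocks* $I_n$. Define vectors supported on $I_n$ by
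$$e_n(\nu)=3^{-m/r}\bar w,\qquad u_{n,j,i}(\nu)=-\frac{3^{-m/r}}m\,w_{\nu_j+i}\qquad(1\le j\le m,\ i\in\mathbb Z_3).$$
Then $\|e_n\|=1$ and $\|u_{n,j,i}\|\le W/m$, and each coordinate of these vectors has norm at most $\tau_n$. By (4.1) and translation invariance in $I_n$,
$$\Big\|e_n+\sum_{j=1}^{m_n}u_{n,j,i_j}\Big\|\le2^{-n}\qquad\text{for every choice of }i_1,\dots,i_{m_n}.\tag{4.2}$$

The *families of block $n$* are $\{e_n,-e_n\}$ and the families $\{\sigma u_{n,j,i}:i\in\mathbb Z_3\}$, for fixed $j$ and $\sigma=\pm1$. In each family we can choose functionals $u^*\in Ju$, one for each member $u$, that sum to zero. For the first family this is clear. For the others, apply Step 1 in each coordinate.

We claim that there is $\kappa_n>0$ with the following property. For each family of block $n$ and each $a\in X\setminus\{0\}$, there are a member $u$, a vector $u'\ne0$ and a norm-one functional $\zeta$ such that
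$$\|u'-u\|\le3\tau_n,\qquad\zeta(u')=\|u'\|,\qquad\zeta(a)\ge\kappa_n\|a\|.\tag{4.3}$$

Choose $u$ with $u^*(a)\ge0$. Split $X$ into $|I_n|+1$ summands: one for each coordinate in $I_n$, and one for all the remaining coordinates. In some summand, the component $b$ of $a$ satisfies $\|b\|\ge\|a\|/(|I_n|+1)$. Obtain $u'$ by replacing the component of $u$ in that summand by $2\tau_nb/\|b\|$. Changing the same component of $u^*$, we obtain $u'^*\in Ju'$ with
$$u'^*(a)\ge\big((2\tau_n)^{r-1}-\tau_n^{r-1}\big)\|b\|,\qquad\|u'^*\|\le(W+1)^{r-1}.$$
The functional $\zeta=u'^*/\|u'^*\|$ proves the claim.

**Step 3.** Bounded paths that escape to later blocks.

We use the families in the following order.

- Stage $0$ consists of one move from $\{\pm e_1\}$.
- Stage $n\ge1$ begins with one move from $\{\pm e_{n+1}\}$. It continues with one move from $\{\sigma_nu_{n,j,i}:i\in\mathbb Z_3\}$ for each $j=1,\dots,m_n$. Here $\sigma_ne_n$ is the member chosen at the beginning of stage $n-1$.

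Number all the moves consecutively, and let $n(l)$ be the block of move $l$. The block and the stage of move $l$ do not depend on the choices made. A *path of length $k$* specifies, for each $l\le k$, a member $u_l$ of the prescribed family and a nonzero $u_l'\in X$ with $\|u_l'-u_l\|\le3\tau_{n(l)}$. Its vertices are $z_0=0$ and $z_l=u_1'+\dots+u_l'$.

Let $y=z_{k-1}+tu_k'$ with $0\le t\le1$. By (4.1), the point $y$ lies within $\frac14$ of
$$\hat y=u_1+\dots+u_{k-1}+tu_k .$$
Suppose that move $k$ belongs to stage $n\ge1$. By (4.2), the component of $\hat y$ in each block $j<n$ has norm at most $2^{-j}$. Its components in blocks $n$ and $n+1$ have norms at most $1+W$ and $1$, respectively, and one of these two norms equals $1$. Its later components vanish. Writing $Q_n$ for the coordinate projection onto the blocks with index at least $n$, we obtain
$$\|y\|\le W+4,\qquad\|Q_ny\|\ge\tfrac34.\tag{4.4}$$
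The first bound also holds in stage $0$.

**Step 4.** A nonexpansive mapping without fixed points.

Put $\delta_k=\prod_{l\le k}\kappa_{n(l)}$. Let $\mathcal G$ be the set of pairs $(x,y)\in X\times X$ for which there are a path of some length $k\ge1$ and a norm-one functional $\zeta$ with
$$y\in[z_{k-1},z_k],\qquad\zeta(u_k')=\|u_k'\|,\qquad\zeta(y-x)\ge\delta_k.\tag{4.5}$$
This set contains $(-\delta_1e_1,0)$.

Let $(x,y)\in\mathcal G$ and $x'\in X$. Move $x$ straight to $x'$ at unit speed, and at the same time move $y$ towards $z_k$ at unit speed. During this motion, $\zeta(y)$ increases at rate one and $\zeta(x)$ at rate at most one, so (4.5) is preserved. If $y$ reaches $z_k$, apply (4.3) to the next family and to the current difference $a=y-x$, whose norm is at least $\delta_k$. This extends the path so that (4.5) holds with $k+1$ in place of $k$, and the motion continues.

The first move of every stage has length at least $\frac34$, so only finitely many extensions occur before $x$ reaches $x'$. We end with a point $y'$ such that
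$$(x',y')\in\mathcal G,\qquad\|y'-y\|\le\|x'-x\|.\tag{4.6}$$

Let $\mathcal K$ be the closed ball of radius $W+4$ about the origin of $X$. Define $\mathcal Tx$ as the closure of $\{y:(x,y)\in\mathcal G\}$. By (4.4) and (4.6), $\mathcal T$ is a nonexpansive mapping from $\mathcal K$ to $\mathcal{CB}(\mathcal K)$.

Finally, fix $x\in\mathcal K$ and choose $N\ge1$ with $\|Q_Nx\|\le\frac14$. Let $(x,y)$ satisfy (4.5). If move $k$ belongs to stage $N$ or later, then $\|y-x\|\ge\frac12$ by (4.4). There are only finitely many other indices $k$, and for each of them $\|y-x\|\ge\delta_k>0$. Hence $d(x,\mathcal Tx)>0$, and $\mathcal T$ has no fixed point. $\square$

**Remark 4.3** Every infinite-dimensional $L_r$ space contains an isometric copy of $\ell_r$. For $1<r<\infty$, such a space therefore has the fixed-point property in (i) exactly when $r=2$. The spaces $\ell_r$ are uniformly convex and have Opial's property, so the theorems of [8, 9] do not extend to closed values. Taking $r=2$ and $E=\mathbb R^2$ with the $\ell_s$-norm, for $s\ne2$ close to $2$, shows that the property can be destroyed by an arbitrarily small renorming of $\ell_2$.

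## 5 Conclusions

On a bounded, closed, convex subset of a Hilbert space, Assumption 2.1 and condition (C1) give both a solution of (2.1) and a strongly convergent hybrid algorithm. Compactness and convexity of the values, weak continuity, demiclosedness and the endpoint condition are not needed. Condition (C1) is exact. The resulting fixed-point theorem for nonexpansive mappings with closed values characterizes Hilbert spaces among the spaces $\ell_r(E)$, $1<r<\infty$.

These results concern a single operator. They do not give a convergence rate, and they do not remove the endpoint condition from the common and split fixed-point problems for demicontractive families considered in [1].
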